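\documentclass[prl,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\tr}{{\rm Tr}}
\newcommand{\rk}{{\rm rank}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}

\begin{document}

\title{Strict Completeness of Compressed Sensing Measurements Follows from the Variance of a Sample Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum state of low rank can be identified from far fewer measurements than a general state. Kalev, Kosut and Deutsch showed that compressed sensing measurements single out such a state among positive semidefinite matrices of every rank. Their proof rests on a recovery theorem for nuclear-norm minimization, valid when the restricted isometry constant obeys $\delta_{4r}<\sqrt2-1$. Here we give a direct proof in two paragraphs. If uniqueness failed, two orthogonal states would share a measurement record. We replace one of them by the average of $3r$ randomly drawn eigenstates, and the formula for the variance of an average gives a contradiction. The proof uses no recovery theorem, and it does not sort eigenvalues or divide them into blocks. It holds for $\delta_{4r}<3/5$ and needs the upper isometry bound only on pure states. The same method gives an error bound for noisy data and for states of approximately low rank.
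\end{abstract}

\maketitle

\section{Introduction}

A linear system with fewer equations than unknowns can still determine its solution, provided that the solution is known to be simple. Compressed sensing makes this precise for sparse vectors~\cite{crt06} and for matrices of low rank~\cite{recht10,candes11}. Its standard hypothesis is the restricted isometry property, which asks the measurements to nearly preserve the length of every simple signal (see Methods). States prepared in the laboratory are often close to pure, and so these ideas lead to economical protocols for quantum tomography~\cite{gross10,liu11}.

Density matrices are also positive, and positivity can take over the task usually given to an optimization heuristic. Bruckstein {\em et al.}~\cite{bruckstein08} showed this for sparse nonnegative vectors. Wang {\em et al.}~\cite{wang11} characterized, through the kernel of the measurement, when it happens for matrices. Kalev, Kosut and Deutsch~\cite{kalev15} then proved that the record of compressed sensing measurements on a positive matrix of low rank is consistent with no other positive matrix. Their argument changes variables so that the data fix the trace, and then invokes the recovery theorem of Cand\`es and Plan~\cite{candes11}, which carries all of the analysis.

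In this paper we prove their theorem from first principles. The tool is Maurey's empirical method~\cite{pisier81}, in which a convex combination is approximated by the average of a few independent draws. Rudelson and Zhou~\cite{rudelson13}, Oliveira~\cite{oliveira13}, and Lecu\'e and Mendelson~\cite{lecue17} have applied this method to sparse recovery, and the last two works are the closest to ours. Our contribution is to sample only the positive part of a matrix in the kernel, leaving its negative part intact. The whole analysis then reduces to one chain of inequalities, which holds under a weaker hypothesis than that of~\cite{kalev15}. The Discussion compares this proof with the earlier ones.

\section{Results}

\begin{center}{\bf Informational completeness}\end{center}

A sensing map assigns to a $d\times d$ Hermitian matrix $M$ the record ${\cal A}[M]$, with entries $\tr(E_\mu M)$, $\mu=1,\ldots,m$. A state is a matrix $\rho\geq0$ of unit trace. The map is rank-$r$ {\em strictly informationally complete} (strictly-IC) if no state of rank at most $r$ has the same record as any other state, whatever the rank of the latter~\cite{carmeli14,kalev15}.

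We work in the setting of Supplementary Section~A of~\cite{kalev15}. It assumes that some combination of the measurement operators is positive definite,
\begin{equation}\label{span}
\sum_\mu h_\mu E_\mu=BB^\dagger>0,
\end{equation}
with $B$ a $d\times d$ matrix, and it places the compressed sensing hypothesis on the normalized map
\begin{equation}\label{D}
{\cal D}[Z]={\cal A}\big[(B^\dagger)^{-1}ZB^{-1}\big].
\end{equation}
Whenever the identity $I$ lies in the span of the $E_\mu$, as it does for a POVM, we may take $B=I$ and ${\cal D}={\cal A}$. Neither the assumption nor the normalization can be dropped (see Methods).

\begin{center}{\bf The role of sampling in the proof of uniqueness}\end{center}

The theorem of Kalev {\em et al.}, with an improved constant, reads as follows.\vspace{5pt}\\
{\bf Theorem~1.} Let $r\geq1$, and let ${\cal A}$ satisfy Eq.~\eqref{span}. Assume that one of the following holds:
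\begin{itemize}
\item[(a)] ${\cal D}$ has restricted isometry constant $\delta_{4r}<3/5$;
\item[(b)] nuclear-norm minimization recovers every Hermitian matrix of rank at most $r$ from its noiseless record under ${\cal D}$.
\end{itemize}
If $P_0\geq0$ has rank at most $r$, and $P\geq0$ is a matrix of any rank with ${\cal A}[P]={\cal A}[P_0]$, then $P=P_0$.\vspace{5pt}\\
The two cases cover the two senses in which Ref.~\cite{kalev15} speaks of compressed sensing measurements. Case~(b) contains its general definition and takes one sentence to settle. Case~(a) contains its concrete hypothesis $\delta_{4r}<\sqrt2-1$ and is the substance of the theorem. We prove (a) without passing through (b). The complete proof is in Supplementary Information Section~A.

The mechanism is as follows. Take $B=I$ and suppose that $P\neq P_0$. The positive and negative parts of $P-P_0$, once normalized, are orthogonal states $\sigma$ and $\tau$ with the same record, and positivity forces $\rk(\tau)\leq r$. Measure $k$ copies of $\sigma$ in its eigenbasis, and let $S$ be the average of the $k$ resulting pure states. The record of $S$ is an unbiased estimate of the record of $\tau$, with mean squared error at most $(1+\delta_1)/k$. But $S$ and $\tau$ are orthogonal states of low rank, so a restricted isometry must keep their records apart. Together these facts give
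\begin{equation}\label{chain}
(1-\delta_{r+k})\Big(\frac1r+\frac1k\Big)\;\leq\;\Ex\big\Vert{\cal A}[S]-{\cal A}[\tau]\big\Vert_2^2\;\leq\;\frac{1+\delta_1}{k}.
\end{equation}
For $k=3r$ this is impossible when $\delta_{4r}<3/5$.

In particular, the measurement is rank-$r$ strictly-IC. Any estimator that returns a positive matrix fitting the noiseless data returns the true state, regardless of its cost function.

\begin{center}{\bf Robustness to noise and to approximately low rank}\end{center}

Sampling also gives a quantitative form of case~(a). We state it for $B=I$. In general it applies to ${\cal D}$, $B^\dagger PB$ and $B^\dagger P_0B$.\vspace{5pt}\\
{\bf Theorem~2.} Let $\sum_\mu h_\mu E_\mu=I$, and let ${\cal A}$ have $\delta=\delta_{4r}<3/5$. Let $P,P_0\geq0$ have any rank, and let $\eta$ be the sum of all but the $r$ largest eigenvalues of $P_0$. If ${\cal A}[P]$ and ${\cal A}[P_0]$ both lie within Euclidean distance $\epsilon$ of a data vector $\bm f$, then
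\begin{equation}\label{robust}
\Vert P-P_0\Vert_{\rm F}\leq\frac{2}{\sqrt{1-\delta}-\sqrt{2\delta/3}}\left[\epsilon+\sqrt{\frac{2\delta}{3r}}\,\big(\Vert\bm h\Vert_2\,\epsilon+\eta\big)\right].
\end{equation}
The proof is in Supplementary Information Section~B, and Theorem~1 does not depend on it. The bound applies to the nonnegative least-squares estimate, whose residual cannot exceed that of $P_0$. Its right-hand side involves the tail of the true matrix, whereas the bound in Section~B of~\cite{kalev15} involves the tail of the estimate. Bounds of the present form were obtained by Kabanava {\em et al.}~\cite{kabanava16} from a robust null space property.

\section{Discussion}

We have derived the theorem of~\cite{kalev15} from three facts: the spectral theorem, the bound $\tr\rho^2\geq1/\rk(\rho)$ on the purity of a state, and the formula for the variance of a sample mean. Each of the other routes known to us requires more.

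The original proof relies on the Cand\`es--Plan theorem~\cite{candes11}. Written out, it needs a matrix decomposition adapted to the nuclear norm~\cite{recht10}, a division of the sorted singular values into blocks, and an estimate showing that a restricted isometry nearly preserves orthogonality.

The shortest proof that we can assemble from earlier arguments starts, as ours does, from the kernel criterion of~\cite{wang11}. It then applies the block argument of Cand\`es, Romberg and Tao~\cite{crt06} to the eigenvalues of $\sigma-\tau$. One sorts the eigenvalues of $\sigma$, cuts them into blocks of length $3r$, and joins the first block to $\tau$. The other blocks are separated by the triangle inequality and estimated by the upper isometry bound at rank $3r$. Finally, the entries of each block are bounded by the mean of the preceding block, and the results are summed. This gives $\delta_{4r}<1/2$. In our proof a single variance identity replaces all of these steps. It also needs the upper bound only at rank one, and it gives the larger constant $3/5$.

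Lecu\'e and Mendelson~\cite{lecue17}, following Oliveira~\cite{oliveira13}, already saw that sampling reduces the upper isometry bound to a bound on single coordinates. They sample the entire vector, with signs, and compare the second moments of the sample and of its image. That argument does not reach the hypothesis of~\cite{kalev15}. The eigenvalues of $\sigma-\tau$ have $\ell_1$ norm $2$ and squared length at least $1/r$, and with these values their Lemma~2.7 gives a contradiction for $\delta_{4r}<(4r-1)/(12r-1)$, a threshold below $1/3$. Keeping $\tau$ fixed halves the mass to be sampled. It also makes every sample a state orthogonal to $\tau$, so that the lower bound holds for each outcome and needs no moment calculation.

Keeping one part fixed while averaging over the rest is a feature of the argument of Cai and Zhang~\cite{cai14}, recently used in probabilistic form by R.~Y. Zhang~\cite{zhang26}. That argument splits the entries at a threshold and uses a decomposition lemma for polytopes, proved in~\cite{cai14} by induction. In return it establishes nuclear-norm recovery, and hence case~(b), for $\delta_{4r}<\sqrt3/2$. Our constant is therefore not the best known, and what we gain is simplicity.

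\section{Methods}

\noindent{\bf Compressed sensing measurements.}
We write $\Vert M\Vert_{\rm F}=\sqrt{\tr M^2}$ and $\Vert M\Vert_*=\tr|M|$ for the Frobenius and nuclear norms of a Hermitian matrix. The restricted isometry constant $\delta_s$ of a map ${\cal D}$ is the least $\delta\geq0$ for which
\begin{equation}\label{rip}
(1-\delta)\Vert M\Vert_{\rm F}^2\leq\Vert{\cal D}[M]\Vert_2^2\leq(1+\delta)\Vert M\Vert_{\rm F}^2
\end{equation}
whenever $M$ is Hermitian and $\rk(M)\leq s$. Nuclear-norm minimization {\em recovers} $M_0$ if every Hermitian $M\neq M_0$ with ${\cal D}[M]={\cal D}[M_0]$ has $\Vert M\Vert_*>\Vert M_0\Vert_*$. The definition in~\cite{kalev15} asks for robust recovery, which includes this requirement as its noiseless case. Our proofs hold without change for real symmetric matrices, and for diagonal matrices, that is, for sparse nonnegative vectors.\vspace{0.3cm}

\noindent{\bf The requirements on the sensing map.}
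Two examples show why Theorem~1, like the proof in~\cite{kalev15}, uses Eqs.~\eqref{span} and~\eqref{D}. Let $H$ be Hermitian with all eigenvalues in $\{1,-1\}$, and let the $E_\mu$ be an orthonormal basis of the Hermitian matrices orthogonal to $H$. Then $\Vert{\cal A}[M]\Vert_2^2=\Vert M\Vert_{\rm F}^2-[\tr(HM)]^2/d$, so ${\cal A}$ has $\delta_s\leq s/d$. For $H=I$, Eq.~\eqref{span} fails, and $P_0$ and $P_0+I$ share a record. For $H=I-2\ket1\bra1$, Eq.~\eqref{span} holds with $BB^\dagger={\rm diag}(d-1,1,\ldots,1)$, yet $\ket1\bra1$ and $I-\ket1\bra1$ share a record. Thus the isometry hypothesis cannot be moved from ${\cal D}$ to ${\cal A}$.

\begin{thebibliography}{99}
\bibitem{crt06} E. J. Cand\`es, J. Romberg, and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Commun. Pure Appl. Math. {\bf 59}, 1207 (2006).
\bibitem{recht10} B. Recht, M. Fazel, and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev. {\bf 52}, 471 (2010).
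\bibitem{candes11} E. J. Cand\`es and Y. Plan, Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements, arXiv:1001.0339; IEEE Trans. Inf. Theory {\bf 57}, 2342 (2011).
\bibitem{gross10} D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker, and J. Eisert, Quantum state tomography via compressed sensing, Phys. Rev. Lett. {\bf 105}, 150401 (2010).
\bibitem{liu11} Y.-K. Liu, Universal low-rank matrix recovery from Pauli measurements, arXiv:1103.2816.
\bibitem{bruckstein08} A. M. Bruckstein, M. Elad, and M. Zibulevsky, On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations, IEEE Trans. Inf. Theory {\bf 54}, 4813 (2008).
\bibitem{wang11} M. Wang, W. Xu, and A. Tang, A unique ``nonnegative'' solution to an underdetermined system: from vectors to matrices, arXiv:1003.4778.
\bibitem{kalev15} A. Kalev, R. L. Kosut, and I. H. Deutsch, Quantum tomography protocols with positivity are compressed sensing protocols, npj Quantum Inf. {\bf 1}, 15018 (2015); arXiv:1502.00536.
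\bibitem{pisier81} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp.~5 (\'Ecole Polytechnique, 1981).
\bibitem{rudelson13} M. Rudelson and S. Zhou, Reconstruction from anisotropic random measurements, arXiv:1106.1151.
\bibitem{oliveira13} R. I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903.
\bibitem{lecue17} G. Lecu\'e and S. Mendelson, Sparse recovery under weak moment assumptions, arXiv:1401.2188.
\bibitem{carmeli14} C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo, Tasks and premises in quantum state determination, J. Phys. A {\bf 47}, 075302 (2014).
\bibitem{kabanava16} M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, Stable low-rank matrix recovery via null space properties, arXiv:1507.07184.
\bibitem{cai14} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inf. Theory {\bf 60}, 122 (2014).
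\bibitem{zhang26} R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018.
\end{thebibliography}

\appendix
\section*{Supplementary Information}

\begin{center}{\bf Section A: Proof of Theorem~1}\end{center}

The first paragraph of the proof is a known reduction, which we give in full. It combines the change of variables of~\cite{bruckstein08,kalev15} with the count of negative eigenvalues in~\cite[Theorem~5]{wang11} (see also~\cite{carmeli14}). The second paragraph is the sampling argument.

\begin{proof}
Suppose that $P\neq P_0$, and set $Z=B^\dagger PB$ and $Z_0=B^\dagger P_0B$. These are distinct positive semidefinite matrices with ${\cal D}[Z]={\cal D}[Z_0]$ and $\rk(Z_0)\leq r$. By Eq.~\eqref{span}, both have trace $\sum_\mu h_\mu{\cal A}[P_0]_\mu$. The positive and negative parts of $Z-Z_0$ therefore have a common trace $t>0$, and
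\begin{equation*}
Z-Z_0=t(\sigma-\tau)
\end{equation*}
for states $\sigma,\tau$ with $\sigma\tau=0$ and ${\cal D}[\sigma]={\cal D}[\tau]$. Every nonzero $\ket v$ in the range of $\tau$ satisfies $\bra vZ_0\ket v=\bra vZ\ket v+t\bra v\tau\ket v>0$. Hence $Z_0$ is injective on that range, and $\rk(\tau)\leq r$. This already contradicts (b), since $\sigma\neq\tau$ has the same record and the same nuclear norm as $\tau$.

Now assume (a), and put $\delta=\delta_{4r}$ and $k=3r$. Write the spectral decomposition $\sigma=\sum_i\lambda_i\Pi_i$, with $\lambda_i>0$ and rank-one projectors $\Pi_i$. Draw $k$ of these projectors independently, with probabilities $\lambda_i$, and let $S$ be their average. For every outcome, $S$ is a state of rank at most $k$ with $S\tau=0$. Thus $\rk(S-\tau)\leq4r$, and the Cauchy--Schwarz inequality for the eigenvalues gives
\begin{equation*}
\Vert S-\tau\Vert_{\rm F}^2=\tr S^2+\tr\,\tau^2\geq\frac1k+\frac1r=\frac4k.
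\end{equation*}
The vector ${\cal D}[S]$ is an average of $k$ independent, identically distributed vectors with mean ${\cal D}[\sigma]={\cal D}[\tau]$. By Eq.~\eqref{rip} and the formula for the variance of an average,
\begin{equation}\label{key}
\frac{4(1-\delta)}{k}\leq\Ex\big\Vert{\cal D}[S-\tau]\big\Vert_2^2=\frac1k\Big(\sum_i\lambda_i\Vert{\cal D}[\Pi_i]\Vert_2^2-\Vert{\cal D}[\sigma]\Vert_2^2\Big)\leq\frac{1+\delta}{k}.
\end{equation}
Hence $\delta\geq3/5$, contrary to (a).
\end{proof}

Two extensions can be read off from the proof. First, $k$ may be any positive integer. Suppose that $\Vert{\cal D}[M]\Vert_2^2\geq\alpha\Vert M\Vert_{\rm F}^2$ for $\rk(M)\leq r+k$, with $\alpha>0$, and that $\Vert{\cal D}[\Pi]\Vert_2^2\leq\beta$ for pure states $\Pi$. Then Eq.~\eqref{key} becomes $\alpha(1/r+1/k)\leq\beta/k$, as in Eq.~\eqref{chain}, and uniqueness holds whenever $\beta/\alpha<1+k/r$. Second, Eq.~\eqref{span} served only to make the traces equal. If $P$ and $P_0$ are both states, we may omit it and take $B=I$. Thus every sensing map with $\delta_{4r}<3/5$ is rank-$r$ strictly-IC.\vspace{0.4cm}

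\begin{center}{\bf Section B: Proof of Theorem~2}\end{center}

Here we compare two second moments, as in~\cite{oliveira13,lecue17}, again keeping a part of rank at most $r$ fixed.

\begin{proof}
Write $H=P-P_0=H_+-H_-$ in terms of its positive and negative parts. Split $H_-=L+R$ spectrally, where $L$ carries the $r$ largest eigenvalues. Since $-H\leq P_0$ and $P_0\geq0$, the min-max principle shows that the $j$th largest eigenvalue of $H_-$ is at most that of $P_0$. Hence $\tr R\leq\eta$. Put $T=H_+-R$, so that $H=T-L$ and
\begin{equation}\label{mass}
t:=\Vert T\Vert_*=\tr H+\tr L+2\,\tr R\leq|\tr H|+\sqrt r\,\Vert H\Vert_{\rm F}+2\eta.
\end{equation}

Let $T=\sum_it_i\Pi_i$ be a spectral decomposition with rank-one projectors. Let $Y$ equal $t\,{\rm sgn}(t_i)\Pi_i$ with probability $|t_i|/t$, and take $Y=0$ if $t=0$. Then $\Ex Y=T$ and $v:=\Ex\Vert Y-T\Vert_{\rm F}^2\leq t^2$. If $Y'$ is an independent copy of $Y$, then $\rk(Y-Y')\leq2$, and so
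\begin{equation*}
\Ex\Vert{\cal A}[Y-T]\Vert_2^2=\tfrac12\,\Ex\Vert{\cal A}[Y-Y']\Vert_2^2\leq\tfrac12(1+\delta)\,\Ex\Vert Y-Y'\Vert_{\rm F}^2=(1+\delta)v.
\end{equation*}
Let $S$ be the average of $3r$ independent copies of $Y$. The matrix $S-L$ has mean $H$ and rank at most $4r$. Therefore
\begin{equation*}
(1-\delta)\Big(\Vert H\Vert_{\rm F}^2+\frac{v}{3r}\Big)=(1-\delta)\,\Ex\Vert S-L\Vert_{\rm F}^2\leq\Ex\Vert{\cal A}[S-L]\Vert_2^2\leq\Vert{\cal A}[H]\Vert_2^2+\frac{(1+\delta)v}{3r}.
\end{equation*}
Rearranging, using $v\leq t^2$ and taking square roots, we find $\sqrt{1-\delta}\,\Vert H\Vert_{\rm F}\leq\Vert{\cal A}[H]\Vert_2+t\sqrt{2\delta/(3r)}$. With Eq.~\eqref{mass} this becomes
\begin{equation*}
\Big(\sqrt{1-\delta}-\sqrt{2\delta/3}\Big)\Vert H\Vert_{\rm F}\leq\Vert{\cal A}[H]\Vert_2+\sqrt{\frac{2\delta}{3r}}\,\big(|\tr H|+2\eta\big).
\end{equation*}
The coefficient on the left is positive because $\delta<3/5$. Finally, $\Vert{\cal A}[H]\Vert_2\leq2\epsilon$ and $|\tr H|=|\sum_\mu h_\mu{\cal A}[H]_\mu|\leq2\Vert\bm h\Vert_2\,\epsilon$, which gives Eq.~\eqref{robust}.
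\end{proof}

\end{document}
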